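# Estimating the least singular value of a heavy-tailed random matrix when the covariance is unknown

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $s_p$ be the least singular value of $\mathbf X_{pn}^\top/\sqrt n$, where the $n$ columns of $\mathbf X_{pn}$ are i.i.d. isotropic vectors in $\mathbb R^p$. Their one-dimensional marginals have tails bounded by $C^{\alpha/2}/t^{2+\alpha}$, with known $\alpha>0$ and $C\ge1$. We ask how well $s_p$ can be estimated from $A\mathbf X_{pn}$ when the invertible matrix $A$ is unknown and $p/n\to y\in(0,1)$. Put $\rho=(Cy)^{\alpha/(2+\alpha)}$. For some $K=K(\alpha)$, the asymptotic minimax error is of order $\rho$ if $K\sqrt y\le\rho\le1$, and it equals zero if $\alpha>2$ and $\rho\le\sqrt y/K$. Hence, for a fixed large $C$ and all small enough $y$, a uniformly consistent estimator exists if and only if $\alpha>2$.

**Keywords:** Random matrices; Least singular value; Heavy tails; Minimax estimation.

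**AMS MSC 2020:** 60B20; 62H12.

## 1 Introduction

This paper studies whether a heavy-tailed sample reveals by how much its covariance matrix underestimates the true one.

Let $X$ be a random vector in $\mathbb R^p$ with $\mathbb EXX^\top=I$. Suppose that, for some $\alpha>0$ and $C\ge1$,

$$\mathbb P(|(X,v)|>t)\le \frac{C^{\alpha/2}}{t^{2+\alpha}}\qquad\text{whenever } t>0 \text{ and } |v|=1. \tag{1.1}$$

Form $\mathbf X_{pn}$ from independent copies $X_1,\dots,X_n$ of $X$, and write $s_p$ for the least singular value of $n^{-1/2}\mathbf X_{pn}^\top$. Throughout, $p=p(n)$, $p/n\to y\in(0,1)$, and

$$\rho=(Cy)^{\alpha/(2+\alpha)}.$$

If the entries of $X$ are i.i.d. with a fixed centred law, then $s_p\to1-\sqrt y$ by the theorems of Bai and Yin [1] and Tikhomirov [17]. Chafaï and Tikhomirov [4] obtained the same limit when the norms of projections of $X$ concentrate. Under (1.1) alone there is no universal limit. Yaskov [19] proved that $1-s_p$ is at most of order $\rho$ for $\alpha<2$, and at most of order $\sqrt{Cy\log(C/y)}$ for $\alpha=2$ and small $y$. He also showed that both orders are attained by scale mixtures $X=\eta Z$, with $Z$ standard normal and $\eta$ an independent scalar.

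In applications, isotropy is only a normalization. One observes $Y_k=AX_k$, where the invertible matrix $A$ is unknown, and

$$s_p^2=\min_{v\ne0}\frac{n^{-1}\sum_{k=1}^n(Y_k,v)^2}{\mathbb E(Y_1,v)^2}$$

cannot be computed from the observations. The result of [19] then gives a range of possible values. We ask whether the data can locate $s_p$ inside this range. The quantity of interest is

$$R_n=\inf_{\hat s}\,\sup_{A,\,X}\,\mathbb E\,|\hat s(Y_1,\dots,Y_n)-s_p|,$$

where the supremum is over all invertible $A$ and all isotropic laws satisfying (1.1). The estimator $\hat s$ may depend on $\alpha$ and $C$.

The closest earlier work concerns resampling. The ordinary bootstrap is unreliable for sample eigenvalues when $p$ is proportional to $n$ [7]. Valid procedures are known for linear images of vectors with independent entries [6, 20], for elliptical laws [18], and, for the absolute error of the sample covariance matrix, under decay of the population eigenvalues [10]. We know of no earlier consistent estimator or minimax lower bound for $s_p$ over the class (1.1), which allows arbitrary dependence between the entries.

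We state the results in Section 2 and prove them in Section 3. The longer lemmas are proved in Section 4.

## 2 Main results

Below, $K$ denotes positive constants that depend only on $\alpha$. We begin with a general upper bound.

**Theorem 2.1.** *For all $\alpha>0$, $C\ge1$ and $y\in(0,1)$,*

$$\limsup_{n\to\infty}R_n\le K\rho .$$

For $\alpha<2$, this follows from [19] with $\hat s=1$. For $\alpha\ge2$, the estimator uses the data. Once $\rho$ falls below the Bai–Yin scale $\sqrt y$, the error vanishes in the limit.

**Theorem 2.2.** *For each $\alpha>2$ there is $K$ such that $R_n\to0$ whenever $C\ge1$ and $\rho\le\sqrt y/K$.*

The limit of $s_p$ still depends on the law in this regime. For example, it is $1-\sqrt y$ for $X=Z$ and $1-\sqrt{2y}$ for $X=\eta Z$ with $\eta^2$ uniform on $\{0,2\}$. Both laws satisfy (1.1) when $C$ is large.

Above the scale $\sqrt y$, Theorem 2.1 cannot be improved.

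**Theorem 2.3.** *For each $\alpha>0$ there is $K$ such that*

$$\liminf_{n\to\infty}R_n\ge\rho/K$$

*whenever $C\ge1$ and $K\sqrt y\le\rho\le1$.*

Since $(\rho/\sqrt y)^{4+2\alpha}=C^{2\alpha}y^{\alpha-2}$, the three theorems give the following.

**Corollary 2.4.** *Let $C\ge1$.*

1. *If $\alpha<2$ and $y$ is small enough, then $R_n$ is asymptotically of order $(Cy)^{\alpha/(2+\alpha)}$.*
2. *If $\alpha=2$ and $K\le C\le1/y$, then $R_n$ is asymptotically of order $\sqrt{Cy}$.*
3. *If $\alpha>2$ and $y_*=C^{-2\alpha/(\alpha-2)}$, then $R_n\to0$ for $y\le y_*/K$, while $\liminf R_n>0$ for $Ky_*\le y\le1/C$.*

Thus, for $\alpha<2$, the data improve the a priori bound of [19] by at most a constant factor in the worst case. For $\alpha=2$ and large $C$, they remove exactly its logarithm. For $\alpha>2$ and small $y$, they determine $s_p$ up to $o(1)$. We locate the transition only up to a constant factor, and we make no claim about the running time of the estimators.

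## 3 Proofs

We write $\lambda_p(V)$ for the least eigenvalue of a symmetric matrix $V$, $\|V\|$ for its operator norm, and $\preceq$ for the semidefinite order. "W.h.p." means with probability tending to one. To bound the maximal risk of a given estimator, it is enough to consider an arbitrary sequence of laws and matrices $A$. The symbols $O$, $o$, $O_P$, $o_P$ refer to such a sequence, with all other parameters fixed.

Let $U=(X,v)^2$ with $|v|=1$, and let $a=\rho/y$. Then $(C/a)^{\alpha/2}=\rho$, and integration of (1.1) gives

$$\mathbb E(U-a)_+\le\frac{2\rho}\alpha,\qquad \mathbb E(U^2-a^2)_+\le\frac{4}{\alpha-2}\,\frac{\rho^2}{y}\quad(\text{the latter for }\alpha>2). \tag{3.1}$$

If $\alpha\ge2$, then $\|U\|_{3/2}\le L$ for some $L=L(\alpha,C)$. By Hölder's inequality,

$$\|\mathbb E\,\zeta XX^\top\|\le L(\mathbb E|\zeta|)^{1/3}\quad\text{for any random variable }\zeta\in[-1,1]. \tag{3.2}$$

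Put $S=n^{-1}\mathbf X_{pn}\mathbf X_{pn}^\top$ and $\ell_n=\mathbb E\lambda_p(S)\in[0,1]$. For $B\succeq0$, define

$$w_B(x)=\frac1{1+x^\top Bx/n},\qquad \Phi(B)=\mathbb E\,w_B(X)XX^\top .$$

The upper bounds rest on five lemmas. All but Lemma 3.3 are proved in the Appendix.

**Lemma 3.1.** *Let $\alpha\ge2$.*

*(i) $\mathbb E|\lambda_p(S)-\ell_n|\to0$.*

*(ii) If $B\succ0$ and $\|B\|=O(1)$, then $\ell_n\ge\lambda_p(\Phi(B)-B^{-1})-o(1)$.*

*(iii) For each $\varepsilon>0$ and all large $n$, some $B\succ0$ satisfies $\lambda_p(\Phi(B)-B^{-1})\ge\ell_n-\varepsilon$.*

Here $\Phi(B)-B^{-1}$ is a matrix version of the function $\lambda(s)$ in [19, Lemma 3.2]. Formulas of this type for free models go back to Lehner [9]; see also [12, 14]. They involve the unknown law, so they do not provide an estimator. For that we need a particular choice of $B$.

**Lemma 3.2.** *Let $\lambda\in[1/2,1]$, $\varepsilon>0$ and $f(t)=1/\max\{t,\varepsilon\}$. Define*

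$$B_0=0,\qquad Q_j=\Phi(B_j)-\lambda I,\qquad B_{j+1}=f(Q_j),\qquad w_j=w_{B_j}(X). \tag{3.3}$$

*If $\Phi(B')-(B')^{-1}\succeq(\lambda+\varepsilon)I$ for some $B'\succ0$, then, for all $j\ge0$,*

$$Q_j\succeq\varepsilon I,\qquad w_{j+1}\le w_j,\qquad \mathbb E(1-w_j)^2\le p/n,\qquad \operatorname{tr}B_j^2\le4n .$$

**Lemma 3.3.** *There is an absolute integer $K_0$ with the following property. Let $M_1,\dots,M_r$, $r=K_0p$, be i.i.d. symmetric $p\times p$ matrices such that $\mathbb E|v^\top(M_1-\mathbb EM_1)v|\le\sigma$ for all unit $v$. Then, w.h.p.,*

$$\Big|\operatorname*{med}_{i\le r}v^\top M_iv-v^\top(\mathbb EM_1)v\Big|\le16\sigma|v|^2\quad\text{for all }v .$$

This is the median-of-means argument of Depersin [5, Section 2]. The events $\{(v^\top(M_1-\mathbb EM_1)v)^2>256\sigma^2|v|^4\}$ have probability at most $1/16$. They are given by polynomials of degree four in $v$, so their VC dimension is $O(p)$ by Warren's theorem. If $r$ exceeds a large multiple of this dimension, then, with probability at least $1-e^{-r/128}$, none of the events occurs for more than $r/4$ of the $M_i$.

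The next lemma uses polynomial approximation in the manner of Kong and Valiant [8].

**Lemma 3.4.** *Let $\alpha\ge2$, $\frac12I\preceq AA^\top\preceq2I$ and $Y=AX$. Let $g:\mathbb R^p\to[-1,1]$ be known, and put $Q=\mathbb Eg(Y)XX^\top$. Fix $c>0$ and a continuous function $\phi$ on $[-1,1]$. For large $n$, one can construct from $\lfloor cn\rfloor$ copies of $Y$ a function $\hat q$ such that*

$$\mathbb P\big(|\hat q(Ax)-x^\top\phi(Q)x|>\delta_n|x|^2\big)\le n^{-2}\quad\text{for every }x\in\mathbb R^p .$$

*Here $\delta_n\to0$ does not depend on $g$, $A$ or the law of $X$.*

Lemma 3.4 estimates any prescribed quadratic form of $Q$. It cannot detect a single negative eigenvalue in an unknown direction, and this is where the fourth moment matters.

**Lemma 3.5.** *Let $\alpha>2$, $N=\lceil n/2\rceil$, and let $T\ge1$ be fixed. Suppose that $B\succ0$ and $g=g(X)\in[-1,1]$ satisfy*

$$\|B\|\le T,\qquad\operatorname{tr}B^2\le12N,\qquad gX^\top BX\le N/2,\qquad \sup_{|v|=1}\mathbb Eg^2(X,v)^4\le\frac1{144},$$

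*and that $g=0$ when $|X|^2>TN$. Put $Q=\mathbb EgXX^\top$, $g_k=g(X_k)$, and*

$$W=\frac1N\sum_{k=1}^Nd_kX_kX_k^\top,\qquad d_k=\frac{g_k}{1-g_kX_k^\top BX_k/N}.$$

*Then there is a random symmetric matrix $G$, positive definite w.h.p., such that*

$$\|G^{-1}-(B^{-1}-Q+W)\|=o_P(1),$$

*and, for any nonrandom unit vectors $v=v_n$,*

$$v^\top(G-B)v=o_P(1),\qquad\mathbb E|Gv|^2\le2|Bv|^2 .$$

*Moreover, $S_T=N^{-1}\sum_{k\le N}X_kX_k^\top\mathbf 1(|X_k|^2\le TN)$ satisfies $\|S_T\|=O_P(1)$.*

The weights $d_k$ resemble the preprocessing used in spectral methods for phase retrieval [11].

*Proof of Theorems 2.1 and 2.2.* If $\alpha<2$, Theorem 2.1 of [19] says that $s_p\ge1-K(Cp/n)^{\alpha/(2+\alpha)}$ with probability at least $1-e^{-p}$. Since $\mathbb Es_p\le1$, we get

$$R_n\le\mathbb E|1-s_p|\le2\mathbb E(1-s_p)_+\le2K\rho+o(1).$$

Also, $R_n\le\mathbb Es_p\le1$ in all cases. We may therefore assume that $\alpha\ge2$ and that $\rho$ is smaller than a suitable constant. In particular, $y\le\rho\le1/64$.

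We will estimate the nonrandom number $\ell_n$. For $B=\rho^{-1/2}I$ and unit $v$,

$$1-v^\top\Phi(B)v=\mathbb EU(1-w_B(X))\le a\rho^{-1/2}p/n+\mathbb E(U-a)_+\le\sqrt\rho+\rho+o(1).$$

Hence Lemma 3.1(ii) gives $\ell_n\ge1-3\sqrt\rho$ for large $n$. Split the sample into three parts of sizes $\lfloor n/4\rfloor$, $\lfloor n/4\rfloor$ and $N=\lceil n/2\rceil$.

**Step 1: reduction to a well-conditioned $A$.** In the first part, form $r=K_0p$ blocks of size $m=\lfloor n/(5r)\rfloor\ge1/(Ky)$. Since $\mathbb E\min\{U,a\}^2\le a$, the mean absolute deviation of a block average of $U$ is at most

$$\sqrt{a/m}+2\mathbb E(U-a)_+\le K\sqrt\rho\le1/80 .$$

Let $\mathfrak m(v)$ be the median of the block averages of $(Y_k,v)^2$. By Lemma 3.3, w.h.p. $\mathfrak m(v)/|A^\top v|^2\in[4/5,6/5]$ for all $v\ne0$.

Take the first rational matrix $P\succ0$, in a fixed enumeration, such that $\mathfrak m(v)/v^\top Pv\in[3/4,5/4]$ for all $v\ne0$. It exists w.h.p.; otherwise put $P=I$. Replace each $Y_k$ by $P^{-1/2}Y_k$ and condition on the first part. This allows us to assume that

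$$\tfrac12I\preceq AA^\top\preceq2I .$$

**Step 2: reduction to a testing problem.** Fix $0<\varepsilon\le h\le\sqrt\rho/3$. Consider the grid of numbers $\lambda=1,1-h,1-2h,\dots$ lying in $[1-4\sqrt\rho,1]$. It has at most $1/h$ points. Choose $\delta>0$ with $L(3\delta)^{1/3}\le\varepsilon$, and put $J=\lceil1/\delta\rceil$.

For each grid point $\lambda$ we imitate $J$ steps of (3.3), drawing a fresh batch from the second part each time. Start from $\hat w_0=1$. Suppose that $\hat w_j:\mathbb R^p\to[0,1]$ has been constructed and that $\mathbb E|\hat w_j(Y)-w_j|\to0$, where $Y=AX$ is independent of the data. By (3.2), the matrix

$$\tilde Q_j=\mathbb E\big[(\hat w_j(Y)-\lambda)XX^\top\,\big|\,\hat w_j\big]$$

satisfies $\|\tilde Q_j-Q_j\|=o_P(1)$. Hence $\|\phi(\tilde Q_j)-\phi(Q_j)\|=o_P(1)$ for every continuous $\phi$.

Apply Lemma 3.4 conditionally, with $g=\hat w_j-\lambda$ and $\phi=f$. Set $\hat\tau_{j+1}=\hat q_+/n$ and $\hat w_{j+1}=1/(1+\hat\tau_{j+1})$. A union bound shows that, uniformly over all observations not yet used,

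$$|\hat\tau_{j+1}(Y_k)-X_k^\top B_{j+1}X_k/n|\le o_P(1)\,|X_k|^2/n. \tag{3.4}$$

In particular, $\mathbb E|\hat w_{j+1}(Y)-w_{j+1}|\to0$, so the induction continues. The choice $\phi=f^2$ estimates $X_k^\top B_{j+1}^2X_k/n$ in the same way.

By averaging over one more batch, we obtain consistent estimates of

$$\mathbb E|w_j-w_{j-1}|,\qquad\mathbb E(1-w_j)^2,\qquad \mathbb EX^\top B_j^2X/n=\operatorname{tr}B_j^2/n .$$

The law of large numbers applies because the three underlying variables are bounded in $L^{3/2}$. Select the first $j\in\{1,\dots,J\}$ for which these estimates are at most $2\delta$, $2y$ and $5$, respectively. If there is no such $j$, reject $\lambda$. By (3.2), w.h.p. any selected index satisfies

$$\|Q_j-Q_{j-1}\|\le\varepsilon,\qquad\mathbb E(1-w_j)^2\le3y,\qquad\operatorname{tr}B_j^2\le6n. \tag{3.5}$$

Suppose that $\lambda\le\ell_n-2h$. By Lemma 3.1(iii), Lemma 3.2 applies for large $n$. It gives $\sum_j\mathbb E|w_j-w_{j-1}|\le1$, so w.h.p. an index is selected. This index satisfies

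$$Q_{j-1}\succeq\varepsilon I. \tag{H0}$$

Suppose instead that $\lambda>\ell_n+\mu+3h$, where $\mu>0$ is fixed. We claim that, for large $n$, (3.5) implies

$$\lambda_p(Q_{j-1})<-\mu. \tag{H1}$$

Indeed, otherwise

$$B_j^{-1}\preceq Q_{j-1}+(\mu+\varepsilon)I\preceq\Phi(B_j)-(\lambda-\mu-2\varepsilon)I,$$

which contradicts Lemma 3.1(ii), since $\|B_j\|\le1/\varepsilon$.

Now assume that we have a test, using the third part, that accepts $\lambda$ under (H0) and rejects it under (H1), with error probability at most $\pi+o(1)$ when (3.5) holds. Let $\hat\lambda$ be the largest accepted grid point, or $1$ if there is none. The grid meets $[\ell_n-3h,\ell_n-2h]$. Hence $|\hat\lambda-\ell_n|\le\mu+3h$ outside an event of probability at most $\pi/h+o(1)$. Since $\hat\lambda\ge1/2$, we have $|\sqrt{\hat\lambda}-s_p|\le2|\hat\lambda-\lambda_p(S)|$. Lemma 3.1(i) now yields

$$\limsup_{n\to\infty}R_n\le2(\mu+3h+\pi/h). \tag{3.6}$$

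Both tests below use the following estimate. If $w\in[0,1]$ and $\mathbb E(1-w)^2\le4y$, then $(w-\lambda)^2\le16\rho+(1-w)^2$, and so

$$\mathbb E(w-\lambda)^2\min\{U,a\}^2\le16\rho a+4ya^2=20\rho^2/y. \tag{3.7}$$

**Step 3: the test for Theorem 2.1.** Take $\varepsilon=h=\rho$ and condition on the second part. W.h.p., $w=\hat w_j(Y)$ satisfies (3.7) and $\|\tilde Q_j-Q_{j-1}\|\le2\rho$.

Form $r$ blocks of size $m$ in the third part. By (3.1) and (3.7), a block average of $(w-\lambda)U$ has mean absolute deviation at most

$$\sqrt{20\rho^2/(ym)}+2\rho\le K\rho .$$

Let $\mathfrak m'(v)$ be the median of the block averages of $(\hat w_j(Y_k)-\lambda)(Y_k,v)^2$. By Lemma 3.3, there is $K_1=K_1(\alpha)$ such that, w.h.p.,

$$|\mathfrak m'(v)-u^\top Q_{j-1}u|\le K_1\rho|u|^2\quad\text{for all }v,\text{ where }u=A^\top v .$$

Accept $\lambda$ if $\mathfrak m'(v)\ge-2K_1\rho|v|^2$ for all $v$. Since $|v|^2/2\le|u|^2\le2|v|^2$, this test works with $\mu=5K_1\rho$ and $\pi=0$. Theorem 2.1 follows from (3.6).

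**Step 4: the test for Theorem 2.2.** Let $h$ be arbitrarily small, $\mu=h$ and $\varepsilon=h^3$. Put

$$B=B_j,\qquad g=(w_j-\lambda)\mathbf 1(|Y|^2\le T_0n),\qquad Q=\mathbb EgXX^\top .$$

By (3.2), Markov's inequality and (3.5), a large constant $T_0=T_0(L,\varepsilon)$ ensures that $\|Q-Q_{j-1}\|\le2\varepsilon$.

We check the conditions of Lemma 3.5 with $T=\max\{4T_0,1/\varepsilon\}$. The bounds on $\|B\|$, on $\operatorname{tr}B^2$ and on the support of $g$ are immediate. For $\tau\ge0$ and $\lambda\ge1/2$ we have $\tau/(1+\tau)-\lambda\tau\le1/8$, whence $gX^\top BX\le n/8\le N/4$. Finally, by (3.1) and (3.7),

$$\mathbb Eg^2U^2\le\Big(20+\frac4{\alpha-2}\Big)\frac{\rho^2}y\le\frac1{144},$$

provided that $\rho\le\sqrt y/K$ with $K$ large enough.

Apply the lemma to the third part, which is independent of the selected $j$. Define $\hat d_k$ in the same way as $d_k$, with $\hat\tau_j(Y_k)$ in place of $X_k^\top BX_k/n$ everywhere, including in $g_k$. All denominators are at least $3/4$, so (3.4) gives $\max_k|\hat d_k-d_k|=o_P(1)$. Since $\|S_T\|=O_P(1)$, the matrix $\hat W=N^{-1}\sum_k\hat d_kX_kX_k^\top$ satisfies $\|\hat W-W\|=o_P(1)$. Therefore, w.h.p.,

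$$G\succ0,\qquad\|G^{-1}-(B^{-1}-Q_{j-1}+\hat W)\|\le3\varepsilon. \tag{3.8}$$

The matrix $A\hat WA^\top=N^{-1}\sum_k\hat d_kY_kY_k^\top$ is observable. Accept $\lambda$ if $A\hat WA^\top\succeq-6\varepsilon I$.

Under (H0), $B^{-1}=Q_{j-1}$. Then (3.8) gives $\hat W\succeq-3\varepsilon I$, and $\lambda$ is accepted.

Under (H1), let $v$ be a unit eigenvector of $Q_{j-1}$ with eigenvalue below $-\mu$. Then

$$Bv=v/\varepsilon,\qquad B^{-1}-Q_{j-1}=(\varepsilon I-Q_{j-1})_+\succeq(\varepsilon+\mu)vv^\top .$$

If $\lambda$ is accepted, then $\hat W\succeq-12\varepsilon I$, and (3.8) gives

$$G^{-1}\succeq(\varepsilon+\mu)vv^\top-15\varepsilon I .$$

Evaluate both sides at $u=\varepsilon Gv$. By Lemma 3.5,

$$(u,v)=1+o_P(1),\qquad u^\top G^{-1}u=\varepsilon+o_P(1),\qquad\mathbb E|u|^2\le2 .$$

Acceptance thus forces $\mu\le15\varepsilon|u|^2+o_P(1)$. This has probability at most $30\varepsilon/\mu+o(1)$.

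So (3.6) holds with $\pi=30h^2$, and $\limsup R_n\le68h$. Letting $h\to0$ proves Theorem 2.2. $\square$

*Proof of Theorem 2.3.* We take a scale mixture of the kind used in [19] and add a spike to its rare large columns. The spike lies below the detection threshold (compare [13]), yet it changes $s_p$.

Let $\delta=y/1600$ and $\mu=c\rho$, where $c=c(\alpha)\le1/8$ is chosen below. Taking $K\ge3/c$, we have $\delta\le3\sqrt y\le\mu\le1/8$. Let $Z$ be standard normal in $\mathbb R^p$, let $\xi$ be Bernoulli with mean $\delta$, and let $\sigma$ be a random sign, all independent. For $b=0$ or $|b|=4$, put

$$Y=(1-\xi)Z+\xi\sqrt{\mu/\delta}\,(Z+\sigma b),\qquad\Sigma=\mathbb EYY^\top=(1-\delta+\mu)I+\mu bb^\top\succeq I .$$

Set $A=\Sigma^{1/2}$ and $X=A^{-1}Y$.

We first verify (1.1). Let $z\sim\mathcal N(0,1)$ and $|v|=1$. Since $|A^{-1}v|\le1$ and $\rho^{1+\alpha/2}=(Cy)^{\alpha/2}$, Markov's inequality gives

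$$t^{2+\alpha}\mathbb P(|(X,v)|>t)\le t^{2+\alpha}\mathbb P(|z|>t)+c^{1+\alpha/2}(1600C)^{\alpha/2}\,\mathbb E(|z|+4)^{2+\alpha}.$$

Choose $c$ so that the second term is at most $0.05\,C^{\alpha/2}$. By Mills' inequality, the first term is at most $\sqrt{2/\pi}\,((1+\alpha)/e)^{(1+\alpha)/2}$. For $\alpha\le2$, this is less than $0.95$. For $\alpha>2$, the assumption $\rho\le1$ gives $C\ge\rho^2/y\ge K^2$, so the first term is less than $0.95\,C^{\alpha/2}$ when $K$ is large. Hence (1.1) holds.

If $b=0$, apply the Bai–Yin theorem to the columns with $\xi_k=0$. This gives

$$s_p^2\ge\frac{(\sqrt{1-\delta}-\sqrt y)^2}{1+\mu}-o_P(1)\ge1-2\mu-o_P(1). \tag{3.9}$$

Let now $|b|=4$ and $v_0=b/4$. Denote by $m$ the number of indices with $\xi_k=1$, so that $m/p\to1/1600$ in probability. Let $V$ be the $p\times m$ matrix formed by the corresponding vectors $Z_k+\sigma_kb$. Then $|V^\top v_0|^2=(17+o_P(1))m$. The projection of $V$ onto $v_0^\perp$ is a standard Gaussian matrix, so the squared least singular value of $V$ is at least $(39^2-o_P(1))m$. Consequently, the projection of $v_0$ onto the range of $V$ has squared length at most $17/39^2+o_P(1)$.

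W.h.p. there is therefore a unit vector $u$, determined by $V$, with $V^\top u=0$ and $(u,v_0)^2\ge1/2$. Given the $\xi_k$, it is independent of the remaining columns. Thus

$$s_p^2\le\frac{n^{-1}\sum_k(Y_k,u)^2}{u^\top\Sigma u}\le\frac{1+o_P(1)}{1+8\mu}\le1-4\mu+o_P(1). \tag{3.10}$$

By rotation invariance, this estimate is uniform in $b$.

Let $\mathbb P_0$ be the law of the sample for $b=0$. Let $\mathbb P_1$ be its law when $b$ is uniform on $\{\pm4/\sqrt p\}^p$. Condition on the $\xi_k$, and suppose that $m\le p/1024$, which holds w.h.p. The likelihood ratio of $Z+\sigma b$ with respect to $Z$ is $x\mapsto e^{-|b|^2/2}\cosh((b,x))$. If $b'$ is an independent copy of $b$, the conditional likelihood ratio of the whole sample has second moment

$$\mathbb E\cosh^m((b,b'))\le\mathbb Ee^{m(b,b')^2/2}=\mathbb Ee^{\sqrt m\,z\,(b,b')}\le\mathbb Ee^{128mz^2/p}\le(3/4)^{-1/2}.$$

Hence the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/2$ for large $n$.

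The numbers $\sqrt{1-2\mu}$ and $\sqrt{1-4\mu}$ differ by at least $\mu$. Let $s_*$ be their midpoint. For any estimator, $\mathbb P_0(\hat s\le s_*)$ or $\mathbb P_1(\hat s>s_*)$ is at least $1/4$. By (3.9) and (3.10), $\liminf R_n\ge\mu/8$. $\square$

## 4 Appendix

We write $\mathbb E_k$ for the expectation given $X_1,\dots,X_k$. We repeatedly use the inequality of von Bahr and Esseen [2]: for martingale differences $D_k$,

$$\mathbb E\Big|\sum_kD_k\Big|^{3/2}\le2\sum_k\mathbb E|D_k|^{3/2}. \tag{4.1}$$

*Proof of Lemma 3.1.* Suppose that $F$ and $F_k$ are functions of the sample, that $F_k$ does not depend on $X_k$, and that $\max_k\|F-F_k\|_{3/2}=O(1/n)$. Applying (4.1) to $D_k=(\mathbb E_k-\mathbb E_{k-1})(F-F_k)$ gives

$$\mathbb E|F-\mathbb EF|=O(n^{-1/3}). \tag{4.2}$$

(i) Let $S_k=S-X_kX_k^\top/n$, and let $v_k$ be a unit eigenvector for $\lambda_p(S_k)$, chosen as a function of $S_k$. Then

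$$0\le\lambda_p(S)-\lambda_p(S_k)\le(X_k,v_k)^2/n, \tag{4.3}$$

and (4.2) applies.

(iii) Put $z=\lambda_p(S)-\varepsilon$ and $z_k=\lambda_p(S_k)-\varepsilon$. The matrices

$$G=(S-zI)^{-1},\qquad G_k=(S_k-z_kI)^{-1},\qquad G_k'=(S-z_kI)^{-1}$$

are positive definite and have norm at most $1/\varepsilon$. They satisfy

$$G-G_k'=(z-z_k)G_k'G,\qquad G_k'=G_k-n^{-1}w_{G_k}(X_k)\,G_kX_kX_k^\top G_k .$$

Hence $\|u^\top(G-G_k)u\|_{3/2}=O(1/n)$ uniformly in unit $u$. Put $B=\mathbb EG_1$. Then $\|\mathbb EG-B\|\to0$ and, by (4.2), $\sup_{|u|=1}\mathbb E|u^\top(G_1-B)u|\to0$. Since $X_1$ is independent of $G_1$, it follows that

$$\mathbb E|w_{G_1}(X_1)-w_B(X_1)|\to0. \tag{4.4}$$

For unit vectors $u$ and $v$, the identity $(S-zI)G=I$ and exchangeability give

$$(u,v)=\mathbb E(X_1,u)(X_1,Gv)-\mathbb E\,z\,u^\top Gv .$$

By (i), the last expectation equals $(\ell_n-\varepsilon)u^\top Bv+o(1)$. Further, $|G_1'X_1|^2\le X_1^\top G_1'X_1/\varepsilon\le n/\varepsilon$. So, by (4.3) and the bound on third moments, replacing $G$ by $G_1'$ changes the first expectation by $O(n^{-1/2})$.

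Now $(X_1,G_1'v)=w_{G_1}(X_1)(X_1,G_1v)$. By (4.4) and Hölder's inequality, we may replace $w_{G_1}$ by $w_B$. After that, the first expectation becomes $u^\top\Phi(B)Bv$. All errors are uniform in $u$ and $v$, so

$$\|(\Phi(B)-(\ell_n-\varepsilon)I)B-I\|\to0 .$$

By operator convexity of the inverse, $B^{-1}\preceq\mathbb E(S_1-z_1I)\preceq(1+\varepsilon)I$. Hence $\lambda_p(\Phi(B)-B^{-1})=\ell_n-\varepsilon+o(1)$. Replacing $\varepsilon$ by $\varepsilon/2$ gives (iii).

(ii) We use rank-one updates as in [3, 16], with a matrix-valued barrier. Fix $\varepsilon\in(0,1/2)$ and $\delta>0$ with $L(2\delta)^{1/3}\le\varepsilon$. Put

$$D=\Phi(B)-2\varepsilon I,\qquad\psi(V)=\mathbb E\big(X^\top(V-B)X/n\big)_+ ,$$

where the expectation is over $X$ only. Note that $\|D\|\le1$.

Start from $G_0=B$. Freeze the process as soon as $\operatorname{tr}G_k^2>n\log n$ or $\psi(G_k)>\delta/2$. Until then, set

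$$H_k=(G_{k-1}^{-1}-D/n)^{-1},\qquad\chi_k=\mathbf 1\big(|H_kX_k|^2\le\operatorname{tr}H_k^2/\delta\big),\qquad g_k=\chi_kw_{H_k}(X_k),$$

$$G_k=(H_k^{-1}+\chi_kX_kX_k^\top/n)^{-1}=H_k-g_kH_kX_kX_k^\top H_k/n .$$

For large $n$, we have $H_k\succ0$ and $\operatorname{tr}H_k^2\le2\operatorname{tr}G_{k-1}^2$. The matrix $H_k-G_{k-1}=H_kDG_{k-1}/n$ has trace norm at most $2\log n$, so $\psi(H_k)\le\delta$. It follows that $\mathbb E_{k-1}(w_B(X_k)-g_k)_+\le2\delta$. By (3.2), $\mathbb E_{k-1}g_kX_kX_k^\top\succeq D+\varepsilon I$. Convexity of the inverse also gives $G_{k-1}\succeq H_k-H_kDH_k/n$. Therefore

$$0\preceq\mathbb E_{k-1}G_k\preceq G_{k-1}-\varepsilon H_k^2/n. \tag{4.5}$$

Consequently,

$$\mathbb E_{k-1}\operatorname{tr}G_k^2\le\operatorname{tr}G_{k-1}^2+\frac{\mathbb E_{k-1}\chi_k|H_kX_k|^4}{n^2}\le\Big(1+\frac{2\operatorname{tr}H_k^2}{\delta n^2}\Big)\operatorname{tr}G_{k-1}^2 .$$

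By Jensen's inequality and (4.5),

$$\log\Big(1+\frac{\operatorname{tr}G_k^2}n\Big)+\frac{2\operatorname{tr}G_k}{\delta\varepsilon n}$$

is a nonnegative supermartingale. Its initial value is $O(1)$. Hence the first freezing condition is met with probability $O(1/\log\log n)$.

Let $M_k=\sum_{i\le k}(G_i-\mathbb E_{i-1}G_i)$. By (4.5), $G_k-B\preceq M_k$. Take $X$ independent of the sample. Then $X^\top M_kX/n$ is a martingale. Given $H_k$, we have $\|(X_k,H_kX)^2\|_{3/2}\le L^2\operatorname{tr}H_k^2$, so its increments are $O(n^{-1}\log n)$ in $L^{3/2}$. Doob's inequality and (4.1) give

$$\mathbb E\max_k\psi(G_k)\le\mathbb E\max_k|X^\top M_kX|/n=O(n^{-1/3}\log n).$$

Thus w.h.p. the process is never frozen. In that case $0\prec G_n^{-1}\preceq B^{-1}-D+S$, and so $\lambda_p(S)\ge\lambda_p(\Phi(B)-B^{-1})-2\varepsilon$. Together with (i), this proves (ii). $\square$

*Proof of Lemma 3.2.* The map $\Phi$ is decreasing. If $B_j\preceq B'$, then $Q_j\succeq(B')^{-1}+\varepsilon I$, and so $B_{j+1}=Q_j^{-1}\preceq B'$. By induction, these inequalities hold for all $j$, and the sequence $B_j$ increases. This proves the first two claims. It suffices to prove the other two for the limit $B$ of the $B_j$, which satisfies

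$$B^{-1}=\Phi(B)-\lambda I,\qquad H:=B^{-1}-(B')^{-1}\succeq\varepsilon I .$$

Write $w=w_B(X)$. Define a linear map on symmetric matrices by

$$\mathcal T(V)=n^{-1}\mathbb E\,w^2(X^\top BVBX)XX^\top .$$

The function $R\mapsto w_{R^{-1}}(x)=\min_u\{(1-(u,x))^2+nu^\top Ru\}$ is concave on positive definite matrices. Its tangent bound at $R=B^{-1}$ gives

$$\mathcal T(H)\preceq\Phi(B)-\Phi(B')\preceq H .$$

The map $\mathcal T$ preserves order, and every symmetric matrix lies between two multiples of $H$. Hence the powers of $\mathcal T$ are bounded. Also, $\mathcal T$ is self-adjoint for the inner product $\langle V,V'\rangle=\operatorname{tr}(BVBV')$. Its eigenvalues therefore lie in $[-1,1]$, and

$$n^{-1}\mathbb E\,w^2(X^\top BVBX)^2=\langle V,\mathcal T(V)\rangle\le\operatorname{tr}(BVBV).$$

For $V=B^{-1}$, this reads $n\mathbb E(1-w)^2\le p$. For $V=I$, Jensen's inequality and $\Phi(B)\succeq\lambda I$ give

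$$\operatorname{tr}B^2\ge n^{-1}\big(\operatorname{tr}(B^2\Phi(B))\big)^2\ge\lambda^2(\operatorname{tr}B^2)^2/n .$$

Thus $\operatorname{tr}B^2\le n/\lambda^2\le4n$. $\square$

*Proof of Lemma 3.4.* Put $\Sigma=\mathbb EYY^\top$, $\Gamma=\mathbb Eg(Y)YY^\top=AQA^\top$ and $z=Ax$. Then

$$x^\top Q^ix=z^\top\Sigma^{-1}(\Gamma\Sigma^{-1})^iz,\qquad i\ge0 .$$

Fix $\delta>0$. Approximate $\phi$ on $[-1,1]$, and then $1/t$ on $[1/2,2]$, by polynomials. This gives a noncommutative polynomial $\Pi$, depending only on $\phi$ and $\delta$, with

$$|x^\top\phi(Q)x-z^\top\Pi(\Sigma,\Gamma)z|\le\delta|x|^2 .$$

Consider a monomial $M_1\cdots M_l$ of $\Pi$, where $M_i\in\{\Sigma,\Gamma\}$. Give each factor its own batch of size $m=\lfloor n/\log^3n\rfloor$. Let $\hat M_i$ be the empirical version of $M_i$ on that batch, with the terms having $|Y|^2>n\log n$ replaced by zero. Put $\bar M_i=\mathbb E\hat M_i$. By (3.2), $\|\bar M_i-M_i\|\to0$. For nonrandom $u$ and $v$, a variance computation and (4.1) give

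$$\mathbb E|\hat M_iu|^2\le\Big(4+\frac{2n\log n}m\Big)|u|^2,\qquad\mathbb E|u^\top(\hat M_i-\bar M_i)v|=O(m^{-1/3})|u||v| .$$

Write

$$\hat M_1\cdots\hat M_l-\bar M_1\cdots\bar M_l=\sum_i\hat M_1\cdots\hat M_{i-1}(\hat M_i-\bar M_i)\bar M_{i+1}\cdots\bar M_l .$$

By independence of the batches, the quadratic form of this difference at $z$ has mean absolute value $O(m^{-1/3}\log^{2l}n)|z|^2$.

Summing over the monomials, we obtain an estimate of $x^\top\phi(Q)x$ that depends on $x$ only through $z$. For large $n$, its error is at most $2\delta|x|^2$ with probability at least $3/4$. Let $\hat q(z)$ be the median of $\lceil\log^2n\rceil$ independent repetitions. This uses $O(n/\log n)$ observations. By Hoeffding's inequality, the failure probability is at most $\exp\{-(\log n)^2/8\}\le n^{-2}$. All the bounds are uniform in $g$, $A$, $x$ and the law of $X$, so we may let $\delta$ tend to zero slowly with $n$. $\square$

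*Proof of Lemma 3.5.* We build $G$ as the final value of a matrix martingale. The construction is a discrete relative of the method of random characteristics [15].

Fix $q\in(4,2+\alpha)$ and $\theta>0$ with $(1/2-\theta)q>2$. The $q$-th moments of the marginals of $X$ are bounded. By spectral decomposition and the Cauchy–Schwarz inequality,

$$\mathbb Eg^2(X^\top VX)(X^\top V'X)\le\tfrac1{144}\operatorname{tr}V\operatorname{tr}V'\qquad\text{for }V,V'\succeq0. \tag{4.6}$$

**The martingale.** Let $c(t)=1+t+2t^2+\cdots$ be the Catalan series, so that $c(t)=1+tc(t)^2$ for $|t|<1/4$. Start from $G_0=B$. If $\operatorname{tr}G_{k-1}^2\le24N$, put

$$H_k=c(G_{k-1}Q/N)\,G_{k-1}.$$

This matrix is symmetric and, since $\|Q\|\le1$,

$$H_k-H_kQH_k/N=G_{k-1},\qquad H_k^2\preceq(1+o(1))G_{k-1}^2. \tag{4.7}$$

If $\operatorname{tr}G_{k-1}^2>24N$, put $H_k=0$, which freezes the process. Define

$$G_k=G_{k-1}+\Delta_k,\qquad\Delta_k=-N^{-1}H_k(g_kX_kX_k^\top-Q)H_k,\qquad G=G_N .$$

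Then $\mathbb E_{k-1}\Delta_k=0$. By (4.6) and (4.7), for large $N$,

$$\mathbb E_{k-1}\Delta_k^2\preceq\frac{\operatorname{tr}H_k^2}{144N^2}H_k^2\preceq\frac{G_{k-1}^2}{4N},\qquad\mathbb E_{k-1}\operatorname{tr}\Delta_k^2\le6. \tag{4.8}$$

This already gives $\mathbb E|Gv|^2\le e^{1/4}|Bv|^2\le2|Bv|^2$.

Let $\Omega_k$ be the event that $|H_iX_i|^2\le N^{3/2-\theta}$ for all $i\le k$. Minkowski's inequality gives $\mathbb E|H_iX_i|^q=O(N^{q/2})$. Hence

$$\mathbb P(\Omega_N^c)=O(N^{1-(1/2-\theta)q/2})\to0 .$$

On $\Omega_k$ we have $\operatorname{tr}\Delta_k^2=O(N^{1-2\theta})$.

**The process is not frozen.** For symmetric $V$ and $\Delta$,

$$\operatorname{tr}(V+\Delta)^4\le\operatorname{tr}\big(V^4+4V^3\Delta+8V^2\Delta^2\big)+3\operatorname{tr}\Delta^4 .$$

The first trace on the right is at least the squared Frobenius norm of $V^2+2\Delta V$, so it is nonnegative. Take $V=G_{k-1}$ and $\Delta=\Delta_k$, and multiply by $\mathbf 1_{\Omega_k}$. In the nonnegative term we may enlarge $\Omega_k$ to $\Omega_{k-1}$. By (4.8),

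$$\mathbb E\mathbf 1_{\Omega_k}\operatorname{tr}G_k^4\le(1+2/N)\,\mathbb E\mathbf 1_{\Omega_{k-1}}\operatorname{tr}G_{k-1}^4+O(N^{1-2\theta}).$$

Since $\operatorname{tr}B^4=O(N)$, the left side is $O(N^{2-2\theta})$. Hence $\mathbb E\mathbf 1_{\Omega_k}\|G_k\|^2=O(N^{1-\theta})$.

On $\Omega_N$,

$$\operatorname{tr}G_N^2=\operatorname{tr}B^2+2\sum_k\mathbf 1_{\Omega_{k-1}}\operatorname{tr}(G_{k-1}\Delta_k)+\sum_k\mathbf 1_{\Omega_k}\operatorname{tr}\Delta_k^2 .$$

The first sum is a martingale. By (4.6), its $k$-th increment has conditional variance $O(\mathbf 1_{\Omega_{k-1}}\|G_{k-1}\|^2)$. So this sum has variance $O(N^{2-\theta})$.

The terms of the second sum are nonnegative, are $O(N^{1-2\theta})$, and have conditional means at most $6$. By Chebyshev's inequality, this sum is at most $6N+o_P(N)$. Thus $\operatorname{tr}G_N^2\le18N+o_P(N)$, and w.h.p. the process is never frozen.

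**Quadratic forms.** Fix a unit vector $x$. Taylor's formula gives, for vectors $u$ and $b$,

$$|u+b|^q\le|u|^{q-2}\big(|u|^2+q(u,b)+\kappa|b|^2\big)+\kappa|b|^q,$$

where $\kappa=\kappa(q)\ge q^2/4$. The first term on the right is nonnegative. Take $u=G_{k-1}x$ and $b=\Delta_kx$. On $\Omega_k$,

$$|b|\le N^{-1/4}|(X_k,H_kx)|+O(N^{-1/2})|H_kx| .$$

Hence $\mathbb E_{k-1}\mathbf 1_{\Omega_k}|b|^q=O(N^{-1})\mathbf 1_{\Omega_{k-1}}|u|^q$. Using (4.8) as before, we get

$$\mathbb E\mathbf 1_{\Omega_k}|G_kx|^q\le(1+O(1/N))^k|Bx|^q=O(1).$$

The martingale differences $\mathbf 1_{\Omega_{k-1}}x^\top\Delta_kx$ are therefore $O(1/N)$ in $L^{q/2}$. By Burkholder's inequality, their partial sums are $O(N^{-1/2})$ in $L^{q/2}$. For fixed $t>0$, uniformly in $x$ and $k$,

$$\mathbb P\big(\Omega_k\cap\{|x^\top(G_k-B)x|>t\}\big)=O(N^{-q/4})=o(1/N). \tag{4.9}$$

In particular, $v^\top(G-B)v=o_P(1)$.

Since $X_k$ is independent of $G_{k-1}$ and $\Omega_{k-1}$, we may apply (4.9) at time $k-1$ with $x=X_k/|X_k|$ and sum over $k$. Also, by (4.7), $|X_k^\top(H_k-G_{k-1})X_k|\le\sqrt N$ on $\Omega_N$ if the process is not frozen. Consequently,

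$$\max_{k:\,g_k\ne0}|X_k^\top(H_k-B)X_k|/N=o_P(1).$$

It follows that w.h.p. $g_kX_k^\top H_kX_k/N\le3/4$ for all $k$. It also follows that the numbers $d_k^*=g_k/(1-g_kX_k^\top H_kX_k/N)$ satisfy $\max_k|d_k^*-d_k|=o_P(1)$.

**The inverse.** Work on the event that the process is not frozen and $g_kX_k^\top H_kX_k/N\le3/4$ for all $k$. Suppose that $G_{k-1}\succ0$. Since $1/c(t)=1-tc(t)$,

$$H_k^{-1}=G_{k-1}^{-1}-Q/N+O(N^{-3/2})$$

in operator norm. As $G_{k-1}^{-1}\succeq(24N)^{-1/2}I$, we have $H_k\succ0$. By (4.7), $G_k=H_k-g_kH_kX_kX_k^\top H_k/N$. Hence $G_k\succ0$, and the Sherman–Morrison formula gives $G_k^{-1}=H_k^{-1}+d_k^*X_kX_k^\top/N$. By induction, w.h.p.,

$$0\prec G^{-1}=B^{-1}-Q+\frac1N\sum_kd_k^*X_kX_k^\top+O(N^{-1/2}). \tag{4.10}$$

Finally, apply (4.10) to the particular choice $B=I$ and $g=-\gamma\mathbf 1(|X|^2\le TN)$. Here the constant $\gamma\in(0,1]$ is small enough for the hypotheses of the lemma to hold. W.h.p., every nonzero $d_k^*$ is then at most $-\gamma/(2+T)$. So (4.10) gives $\gamma S_T/(2+T)\preceq3I$, and $\|S_T\|=O_P(1)$. For the original $B$ and $g$, this bound allows us to replace $d_k^*$ by $d_k$ in (4.10) at a cost of $o_P(1)$ in norm. $\square$
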